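# A local lemma for coherence graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherence graphs show that a collection of conditional lower previsions is coherent for every choice of its numbers only when its graph is acyclic and no variable is assessed twice. We determine how much imprecision restores a guarantee for other graphs. We work on finite spaces and attach to each assessment one number, its *strength*, which is at most $1-\epsilon$ for an $\epsilon$-contamination. A collection is called *consistent* when some strongly coherent collection dominates it.

Under a local Markov condition of epistemic irrelevance, we prove that consistency is automatic whenever the strengths lie in Shearer's region, the exact region of the Lovász local lemma, for a graph read off the coherence graph. No larger region gives a guarantee for all finite spaces, provided, for instance, that no variable is assessed twice. For undirected networks without irrelevance, the exact region is the stable set polytope.

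For undirected networks with irrelevance whose strengths lie a constant factor inside Shearer's region, the unconditional natural extension of a local gamble can be computed from a neighbourhood, with an error that is exponentially small in its radius and independent of the size of the network. Finally, under irrelevance and for maximum degree $\Delta\ge2$, checking consistency is trivial up to strength $(\Delta-1)^{\Delta-1}/\Delta^\Delta$ and coNP-hard for every larger bound.

**Keywords.** Coherent lower previsions, coherence graphs, epistemic irrelevance, natural extension, Markov random fields, Lovász local lemma.

## 1 Introduction

Imagine four quantities arranged in a ring, each modelled by a different expert given its two neighbours:

$$\underline P_1(X_1|X_2,X_4),\quad \underline P_2(X_2|X_1,X_3),\quad \underline P_3(X_3|X_2,X_4),\quad \underline P_4(X_4|X_1,X_3).$$

Each expert also holds that, once the two neighbours are known, the remaining variable is irrelevant. Nobody has compared the four tables. Can they be used together?

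Miranda and Zaffalon [15] introduced *coherence graphs* to answer such questions from the form of the assessments alone. Their aim was to reconcile Walley's strong coherence [22], which is a global requirement, with local modelling. They showed that coherence can be checked separately on certain *superblocks*. They also showed that it is automatic exactly for graphs of *type A1*, which are acyclic and assess no variable twice. They left the treatment of irrelevance and independence for future work.

For the ring, this theory gives no reduction, because the four assessments form one superblock. The same happens for every connected undirected network. Credal networks under epistemic irrelevance [4, 6, 7] do combine locality with coherence, but they require acyclic graphs. For cyclic graphs, Markov conditions have been compared in [5]. In the precise case, compatibility imposes polynomial equations on the tables [2, 20]. Separately estimated tables usually violate them [13], and compatibility is hard to decide for succinctly encoded models [8].

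Imprecision offers a way out, since vacuous assessments never contradict each other. The question is then quantitative: how informative can the local models on a given graph be, if they are to be consistent without ever being compared?

To answer it, we summarise each assessment by its *strength*, a number that is 0 for a vacuous model and 1 for a precise one. In Section 3 we also derive from the coherence graph an undirected *conflict graph*, which has no edges exactly in the A1 case. Our main result, in Section 5, is that under irrelevance the admissible strengths are those in Shearer's region [19] of the conflict graph. This is the region in which the Lovász local lemma [9] holds. Sufficiency is proved for all templates on finite spaces. Necessity is proved for a class that includes all directed and undirected networks with one assessment per variable.

For the ring above, the critical common strength is $1-1/\sqrt2\approx0.293$. Strength $1/4$ suffices for rings of every length. We also solve the problem without irrelevance when all conflicts are two-way. The region is then the stable set polytope, and the critical common strength is the reciprocal of the fractional chromatic number.

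The guarantee is that a strongly coherent collection dominates the assessments. Hence they avoid partial loss and can be made coherent by natural extension. We show that this correction cannot be dispensed with at any positive strength, and that irrelevance cannot be replaced by stochastic independence.

The threshold has two computational consequences.

- Strictly below it, inference in undirected networks is local (Section 6). Assessments at distance $d$ from a gamble affect its unconditional natural extension by an amount that is exponentially small in $d$.
- For conflict graphs of bounded degree, checking consistency becomes coNP-hard as soon as the threshold for that degree is exceeded (Section 7).

The combinatorial tools, collected in Section 4, are known. We use the heaps of Cartier and Foata [3] and Viennot [21], and the standard induction on ratios behind Shearer's theorem [17, 19]. Random heaps with multiplicative weights were studied by Abbes and Mairesse [1]. Related sums and commuting update operators appear in algorithmic versions of the local lemma [11, 14]. For computing the independence polynomial itself, there is correlation decay on one side of Shearer's threshold [12] and hardness on the other [10]. To our knowledge, the link with the consistency of conditional assessments is new, as are Theorems 1–4.

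## 2 Conditional lower previsions

We recall the notions we need from [15, 22]. The variables $X_1,\dots,X_n$ take values in **finite** sets $\mathcal X_1,\dots,\mathcal X_n$. For $J\subseteq\{1,\dots,n\}$, we write $X_J$ for the corresponding tuple and $\mathcal X_J$ for its set of values. A *gamble* is a real function of the variables. A *joint* is a probability mass function $\mu$ for all the variables, and $\mu(f)$ is the expectation of $f$.

Let $O\neq\emptyset$ and $I$ be disjoint index sets, the *outputs* and the *inputs*. A conditional lower prevision $\underline P(X_O|X_I)$ assigns a number $\underline P(f|z)$ to each $z\in\mathcal X_I$ and each gamble $f$ that depends only on $X_{O\cup I}$. We always assume *separate coherence*: for each $z$, $\underline P(f|z)$ is the minimum expectation of $f(\cdot,z)$ over a non-empty closed convex set of mass functions on $\mathcal X_O$, its *credal set* at $z$. The prevision is *linear* if all these sets are singletons.

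A *collection* is a family $\underline P_j(X_{O_j}|X_{I_j})$ of assessments indexed by $V:=\{1,\dots,m\}$. Its *template* is the list of pairs $(O_j,I_j)$, in which we allow repetitions. Put $G_j(f):=f-\underline P_j(f|X_{I_j})$. Given gambles $f_1,\dots,f_m$ in the respective domains, their *support* is the union of the events $\{X_{I_j}=z\}$, over all $j$ and $z$, on which $f_j$ is not identically zero.

**Definition 1.** A collection *avoids partial loss* if, whenever the $f_j$ are not all zero, $\sum_jG_j(f_j)$ is non-negative at some point of their support. It is (strongly) *coherent* if, for all $f_1,\dots,f_m$, all $k\in V$, all $z\in\mathcal X_{I_k}$ and all $f_0$ in the domain of $\underline P_k$, the gamble

$$\sum_jG_j(f_j)-\mathbb I_{\{X_{I_k}=z\}}G_k(f_0)$$

is non-negative at some point of the union of $\{X_{I_k}=z\}$ and the support of $f_1,\dots,f_m$.

**Definition 2.** A collection is *consistent* if there is a coherent collection of conditional linear previsions $P_j(X_{O_j}|X_{I_j})$ with $P_j\ge\underline P_j$ for all $j$.

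A consistent collection avoids partial loss. To see this, take $f_0=0$ and $\{X_{I_k}=z\}$ inside the support, and note that lowering the previsions raises the gambles $G_j(f_j)$. On finite spaces, coherent collections are exactly the lower envelopes of coherent linear ones. A consistent collection therefore has a smallest coherent collection above it, its *natural extension* [22, Section 8.1].

A joint $\mu$ is *compatible* with $\underline P_j$ if $\mu(G_j(f))\ge0$ for all $f$ in its domain. Equivalently, $\mu(X_{O_j}|z)$ lies in the credal set at $z$ whenever $\mu(z)>0$. For a consistent collection, the unconditional natural extension of a gamble is

$$\underline E(f)=\min\{\mu(f):\mu\text{ is compatible with every }\underline P_j\}.$$

This is the dual form of $\sup\{\alpha: f-\alpha\ge\sum_jG_j(f_j)\text{ for some }f_1,\dots,f_m\}$.

## 3 Strengths and conflict graphs

We begin with the only numerical information that we shall use about an assessment.

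**Definition 3.** $\underline P(X_O|X_I)$ has *strength at most* $\lambda\in[0,1]$ if there are mass functions $q(\cdot|z)$ on $\mathcal X_O$ such that, for all $f$ and $z$,

$$\underline P(f|z)\le\lambda\sum_yq(y|z)f(y,z)+(1-\lambda)\min_yf(y,z).\tag{1}$$

We call $q$ a *witness*. A collection has strengths at most $\lambda=(\lambda_1,\dots,\lambda_m)$ if each $\underline P_j$ has strength at most $\lambda_j$.

Inequality (1) says that the credal set at $z$ contains every mass function $r$ with $r\ge\lambda q(\cdot|z)$ pointwise. Every assessment has strength at most 1. *Discounting* any assessment [18], that is, replacing it by $\lambda\underline P+(1-\lambda)\min$, gives strength at most $\lambda$. For a binary output, strength at most $\lambda$ means that all the probability intervals have width at least $1-\lambda$.

The next lemma gives our criteria for proving and refuting consistency.

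**Lemma 1.** *Consider a collection with strengths at most $\lambda$ and witnesses $q_j$.*

*(a) Suppose that for every $t\in(0,1)$ there is a strictly positive joint $\mu_t$ with $\mu_t(y|z)\ge t\lambda_jq_j(y|z)$ for all $j$, $y\in\mathcal X_{O_j}$ and $z\in\mathcal X_{I_j}$. Then the collection is consistent.*

*(b) If there is no compatible joint, then some sum $\sum_jG_j(f_j)$ is negative everywhere. In particular, the collection is not consistent.*

*Proof.* (a) Fix the gambles and the event in the definition of coherence, and let $A$ be the non-empty set on which a non-negative value is required. For the conditionals of $\mu_t$, the gamble in that definition vanishes outside $A$ and has expectation zero. Since $\mu_t(A)>0$, its maximum on $A$ is non-negative.

Let $t\uparrow1$ along a sequence for which all the conditionals converge. The set $A$ does not depend on the previsions, so the limits are coherent. They are pointwise at least $\lambda_jq_j$, so they dominate the $\underline P_j$ by (1).

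(b) By separate coherence, the gambles that dominate some sum $\sum_jG_j(f_j)$ form a convex cone. If this cone contained no strictly negative gamble, separating it from the open negative orthant would give a compatible joint. ∎

We turn to the structure of the template. The coherence graph of [15] has a node for each variable and a dummy node for each assessment. Its arcs go from the inputs to the dummy node and from the dummy node to the outputs. For distinct $i,j\in V$, write

$$i\to j\quad\text{if}\quad O_i\cap(O_j\cup I_j)\ne\emptyset .$$

A *component* is a strongly connected component of this relation. An assessment is *downstream* of a component if it is reachable from that component without belonging to it.

**Definition 4.** The *conflict graph* $H$ has vertex set $V$. Two vertices $i,j$ are adjacent if they lie in the same component and $i\to j$ or $j\to i$.

Assessments that share an output point to each other. Thus $H$ has no edges exactly when the coherence graph is of type A1.

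**Definition 5.** Let $D_j$ be the set of outputs of the assessments downstream of the component of $j$, and let $C_j:=\{1,\dots,n\}\setminus(O_j\cup D_j)$. This set contains $I_j$. The *Markov extension* of the collection consists of the previsions $\underline P^*_j(X_{O_j}|X_{C_j})$ given by

$$\underline P_j^*(f|z):=\underline P_j\big(f(\cdot,z)\,\big|\,z_{I_j}\big),\qquad z\in\mathcal X_{C_j}.$$

This expresses epistemic irrelevance: the prices assessed given $X_{I_j}$ remain acceptable after the rest of $X_{C_j}$ has been observed. The Markov extension has the same strength bounds and witnesses as the original collection.

For a directed acyclic network, Definition 5 is the usual irrelevance of the non-parent non-descendants [6]. An *undirected network* has one assessment for each variable, conditional on its neighbours in an undirected graph. In that case $H$ is the graph itself, and Definition 5 is the local Markov condition of a random field.

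**Definition 6.** An edge $\{i,j\}$ of $H$ is *one-way, with head $j$*, if $i\to j$ but not $j\to i$. A template is:

- *reciprocal* if $H$ has no one-way edge;
- *plain* if the head of each one-way edge has an output that is not an output of any other assessment;
- *flat* if $i\to j$ occurs only within components.

Reciprocal templates are plain, and so are all templates with pairwise disjoint outputs. Undirected networks have all three properties.

For a component $B$, put $O_B:=\bigcup_{j\in B}O_j$ and $I_B:=\bigcup_{j\in B}I_j\setminus O_B$, and let $D_B$ be the common value of $D_j$ for $j\in B$. Components can be combined as in a Bayesian network.

**Lemma 2.** *Given a strictly positive conditional mass function $\kappa_B(x_{O_B}|x_{I_B})$ for each component $B$, there is a strictly positive joint with the following property. For every $B$, the conditional of $X_{O_B}$ given the variables outside $O_B\cup D_B$ is $\kappa_B$.*

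*Proof.* The sets $O_B$ are disjoint, and the components admit a topological order. Take the product of the $\kappa_B$ and of the uniform mass function on the variables that are not outputs.

Fix $B$, and sum out the variables in $D_B$ in reverse topological order. This removes exactly the factors of the downstream components. Among the remaining factors, only $\kappa_B$ involves $X_{O_B}$. ∎

## 4 Shearer's region and heaps

Let $N(j)$ be the set of neighbours of $j$ in $H$, and let $N[j]:=N(j)\cup\{j\}$. A set of vertices is *stable* if no two of them are adjacent. For $S\subseteq V$, define

$$Z_S(a):=\sum_{T\subseteq S\text{ stable}}(-1)^{|T|}\prod_{j\in T}a_j .$$

Separating the sets that contain $j\in S$ from the others gives

$$Z_S=Z_{S\setminus j}-a_jZ_{S\setminus N[j]}.\tag{2}$$

**Definition 7.** The (closed) *Shearer region* of $H$ is

$$\mathcal S(H):=\{\lambda\in[0,1]^m: Z_V(t\lambda)>0\text{ for all }t\in[0,1)\}.$$

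A *heap* is a word over $V$, considered up to swaps of consecutive letters that are not adjacent in $H$. Under concatenation, heaps form a cancellative monoid [3]. Let $M_S$ be the set of heaps whose letters lie in $S$. Let $a^w$ be the product of the $a_j$ over the letters of $w$, with multiplicity.

A letter is *initial* in $w$ if it occurs in $w$ and its first occurrence is not preceded by a neighbour. This does not depend on the word representing $w$. The initial letters form a stable set, denoted by $\operatorname{in}(w)$.

The following is the inversion formula of [3, 21]. We include its short proof.

**Lemma 3.** *Let $\lambda\in\mathcal S(H)$, $0\le t<1$ and $a=t\lambda$. For $U\subseteq S\subseteq V$, we have $Z_S(a)>0$ and*

$$\sum_{w\in M_S:\ \operatorname{in}(w)\cap U=\emptyset}a^w=\frac{Z_U(a)}{Z_S(a)}.\tag{3}$$

*Proof.* Work first with formal series, and put $F_S:=\sum_{w\in M_S}a^w$. For a stable set $T\subseteq S$, the heaps in $M_S$ with $T\subseteq\operatorname{in}(w)$ are those consisting of the letters of $T$ followed by some $v\in M_S$. The heap $v$ is unique, by cancellation. By inclusion–exclusion, the left side of (3) equals $Z_UF_S$. For $U=S$, only the empty heap is counted, so $Z_SF_S=1$.

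The series $F_V(s\lambda)=1/Z_V(s\lambda)$ in $s$ has non-negative coefficients. By Pringsheim's theorem, its radius of convergence, if finite, is a zero of $Z_V(s\lambda)$. The radius is therefore at least 1. Hence all the series converge at $a$, and $Z_S(a)=1/F_S(a)>0$. ∎

For the converse direction we use the induction of [17, 19], with lower bounds on probabilities in place of upper bounds.

**Lemma 4.** *Let $\lambda\in[0,1]^m$, and let $E_j$, $j\in V$, be events in a probability space such that*

*(i) $E_i\cap E_j=\emptyset$ whenever $i$ and $j$ are adjacent;*

*(ii) $\mu(E_j\cap A)\ge\lambda_j\mu(A)$ for every event $A$ in the algebra generated by the $E_i$ with $i\notin N[j]$.*

*Then $\lambda\in\mathcal S(H)$.*

*Proof.* Fix $t\in[0,1)$, evaluate every $Z_S$ at $a=t\lambda$, and put

$$\varphi_S:=\mu\Big(\prod_{i\in S}(1-t\,\mathbb I_{E_i})\Big)>0 .$$

On $E_j$, the factors indexed by neighbours of $j$ are equal to 1. Hence (ii) gives $\varphi_S\le\varphi_{S\setminus j}-a_j\varphi_{S\setminus N[j]}$ for $j\in S$.

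We show by induction on $|S|$ that $Z_S>0$ and that $\varphi_S/\varphi_{S\setminus j}\le Z_S/Z_{S\setminus j}$ for all $j\in S$. The case $S=\emptyset$ is trivial. Remove the neighbours of $j$ from $S\setminus j$ one at a time. The induction hypothesis then gives

$$\varphi_{S\setminus j}/\varphi_{S\setminus N[j]}\le Z_{S\setminus j}/Z_{S\setminus N[j]}.$$

Using (2), we obtain

$$0<\frac{\varphi_S}{\varphi_{S\setminus j}}\le1-a_j\frac{Z_{S\setminus N[j]}}{Z_{S\setminus j}}=\frac{Z_S}{Z_{S\setminus j}}.$$

This completes the induction, and $S=V$ proves the lemma. ∎

## 5 Conflict graphs as tools to prove consistency

We can now state the main result.

**Theorem 1.** *Consider a template with conflict graph $H$, and let $\lambda\in[0,1]^m$.*

*(a) If $\lambda\in\mathcal S(H)$, then every collection on finite spaces with this template and strengths at most $\lambda$ has a consistent Markov extension.*

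*(b) If the template is plain and $\lambda\notin\mathcal S(H)$, then there is such a collection, on suitable finite spaces, whose Markov extension has no compatible joint and is therefore inconsistent.*

For (a), we regard each assessment as an instruction to redraw its outputs. Non-adjacent instructions in a component commute, so a history of updates is a heap. We choose a random heap in which each $j$ can be placed last with probability almost $\lambda_j$, independently of the preceding history. For (b), we make adjacent assessments bet on disjoint events.

*Proof of (a).* Fix witnesses $q_j$ and $t\in(0,1)$, and put $a=t\lambda$. Fix also a component $B$ and a value $x_{I_B}$.

For $j\in B$, let $K_j$ be the transition matrix on $\mathcal X_{O_B}$ that redraws $X_{O_j}$ from $q_j(\cdot|x_{I_j})$ and leaves the other coordinates unchanged. If $i,j\in B$ are distinct and non-adjacent, neither update changes an input or an output of the other, so $K_iK_j=K_jK_i$. The product $K_w:=K_{j_1}\cdots K_{j_r}$ is therefore well defined for each heap $w=j_1\cdots j_r\in M_B$.

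Let $\nu$ be uniform on $\mathcal X_{O_B}$, and set

$$\kappa_B(\cdot|x_{I_B}):=Z_B(a)\sum_{w\in M_B}a^w\,\nu K_w .$$

By Lemma 3 this has total mass 1, and the empty heap makes it strictly positive. For $j\in B$, the map $w\mapsto wj$ is injective. Keeping only the terms in its image gives

$$\kappa_B\ge a_j\,\kappa_BK_j .$$

Writing $x'$ for a value of $X_{O_B\setminus O_j}$, this reads

$$\kappa_B(y,x'|x_{I_B})\ge a_j\,\kappa_B(x'|x_{I_B})\,q_j(y|x_{I_j}).$$

Let $\mu_t$ be the joint provided by Lemma 2. The set $C_j$ consists of $O_B\setminus O_j$ and the indices outside $O_B\cup D_B$. Therefore $\mu_t(y|x_{C_j})\ge t\lambda_jq_j(y|x_{I_j})$. Now apply Lemma 1(a) to the Markov extension. ∎

*Proof of (b).* Let $L\ge2$ be an integer, to be chosen below. Each variable will be a tuple of *slots*. For every edge $e=\{i,j\}$ of $H$, we create new slots and prescribe how $q_i$ and $q_j$ fill them. We also define complementary events $F_{e,i}$ and $F_{e,j}$. There are three cases.

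1. *The outputs overlap.* Put a binary slot $u_e$ in a variable of $O_i\cap O_j$. Let $q_i$ write 0 in it, and let $q_j$ write 1. Set $F_{e,i}:=\{u_e=0\}$.

2. *The outputs are disjoint, $i\to j$ and $j\to i$.* Put a binary slot $u_e$ in a variable of $O_i\cap I_j$, and a binary slot $v_e$ in a variable of $O_j\cap I_i$. Let $q_i$ set $u_e:=v_e$, and let $q_j$ set $v_e:=1-u_e$. Set $F_{e,i}:=\{u_e=v_e\}$.

3. *The edge is one-way with head $j$.* Put an $L$-valued slot $u_e$ in a variable of $O_i\cap I_j$. Put an $L$-valued slot $v_e$ in an output of $j$ that is not an output of any other assessment. Let $q_i$ draw $u_e$ uniformly, and let $q_j$ set $v_e:=u_e$. Set $F_{e,i}:=\{u_e\ne v_e\}$.

Variables that receive no slot are taken to be binary. Each $q_j$ makes its random draws independently and gives fixed values to all remaining parts of its outputs. Define $\underline P_j$ by equality in (1), with parameter $\lambda_j$. Put

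$$E_j:=\bigcap_{e\ni j}F_{e,j},\qquad\gamma:=(1-1/L)^m .$$

These events have three properties.

First, adjacent vertices have disjoint events.

Second, $E_j$ depends only on outputs of the component of $j$. Whatever the values of the variables outside $O_j$, it has probability at least $\gamma$ under $q_j$.

Third, if $i$ and $j$ are distinct, non-adjacent and in the same component, then $E_i$ does not depend on $X_{O_j}$. Indeed, a variable used by $E_i$ either lies in $O_i\cup I_i$, which is disjoint from $O_j$, or is an output of exactly one assessment, and that assessment is a neighbour of $i$.

Since $Z_V=\prod_BZ_B$ and $\lambda\notin\mathcal S(H)$, there are a component $B$ and $t<1$ with $Z_B(t\lambda)\le0$. Choose $L$ so that $\gamma>t$.

Suppose that $\mu$ is compatible with the Markov extension. Let $j\in B$, and let $A$ be in the algebra generated by the $E_i$ with $i\in B\setminus N[j]$. Then $A$ depends only on $X_{C_j}$, and $E_j$ only on $X_{O_j\cup C_j}$. It follows that

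$$\underline P_j^*(\mathbb I_{E_j\cap A}|X_{C_j})\ge\gamma\lambda_j\mathbb I_A,$$

so $\mu(E_j\cap A)\ge\gamma\lambda_j\mu(A)$. Lemma 4, applied to the graph induced on $B$, gives $Z_B(s\gamma\lambda)>0$ for all $s\in[0,1)$. The choice $s=t/\gamma$ is a contradiction. ∎

Two standard sufficient conditions for membership of $\mathcal S(H)$ [17, 19] turn Theorem 1(a) into tests that involve only an assessment and its neighbours.

**Corollary 1.** *A collection on finite spaces with strengths at most $\lambda$ has a consistent Markov extension in each of the following cases.*

*(a) There are $s_j\in[0,1)$ such that $\lambda_j\le s_j\prod_{i\in N(j)}(1-s_i)$ for all $j$.*

*(b) $H$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and every $\lambda_j$ is at most*

$$\lambda_c(\Delta):=\frac{(\Delta-1)^{\Delta-1}}{\Delta^\Delta}.$$

The vector $(1,\dots,1)$ lies in $\mathcal S(H)$ exactly when $H$ has no edges. The A1 graphs are thus the case of Theorem 1 in which no imprecision is needed.

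The next two examples show that two natural strengthenings of Theorem 1(a) fail at every positive strength.

**Example 1.** *The assessments themselves need not be coherent.* Take binary variables and $\lambda>0$. Define $\underline P_1(X_1|X_2)$ and $\underline P_2(X_2|X_1)$ by equality in (1), where $q_1(\cdot|0)$ is concentrated on 0 and the other three mass functions are uniform. Every compatible joint satisfies

$$\mu(1,0)\ge\tfrac\lambda2\,\mu(1,1)\ge(\tfrac\lambda2)^2\mu(0,1)\ge(\tfrac\lambda2)^3\mu(0,0),$$

so $\mu(1,0)\ge\lambda^3/32$. On the other hand, $\underline P_1(X_1=1|X_2=0)=0$. By [15, Theorem 1], even weak coherence would then require a compatible joint with $\mu(1,0)=0$. Thus the passage to the natural extension is necessary. ♦

**Example 2.** *Irrelevance cannot be replaced by stochastic independence.* Consider the undirected path $X_1-X_2-X_3$, with values in $\mathbb Z/L\mathbb Z$. Use equality in (1) with a common $\lambda>0$. Let $q_1$ and $q_3$ be uniform, and let $q_2(\cdot|x_1,x_3)$ be concentrated on $x_1+x_3$.

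Suppose that a compatible joint makes $X_1$ and $X_3$ independent given $X_2=b$, with mass functions $\alpha_b$ and $\beta_b$. Both are at least $\lambda/L$ everywhere, so every value of $(X_1,X_3)$ has probability at least $\lambda^2/L^2$. Compatibility with $\underline P_2$ then gives

$$\mu(X_2=b)\,\alpha_b(x)\,\beta_b(b-x)\ge\lambda^3/L^2\quad\text{for all }b,x.$$

By the Cauchy–Schwarz inequality, $\sum_x\sqrt{\alpha_b(x)\beta_b(b-x)}\le1$. Hence $\mu(X_2=b)\ge\lambda^3$ for every $b$, which is impossible when $L>\lambda^{-3}$. ♦

We can also measure how much the irrelevance assessments cost. Let $\operatorname{STAB}(H)$ be the *stable set polytope*, the convex hull of the indicator vectors of the stable sets of $H$.

**Theorem 2.** *Consider a template with conflict graph $H$, and let $\lambda\in[0,1]^m$.*

*(a) If $\lambda\in\operatorname{STAB}(H)$, then every collection on finite spaces with this template and strengths at most $\lambda$ is consistent.*

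*(b) If the template is reciprocal and $\lambda\notin\operatorname{STAB}(H)$, then some such collection, on suitable finite spaces, has no compatible joint.*

The proof of (a) uses the stationary law of a chain of updates, as is done for dependency networks [13].

*Proof.* (a) Write $\lambda_j=\sum_{T\ni j}c_T$, where $(c_T)$ is a probability distribution on the stable sets. Fix $t\in(0,1)$, a component $B$ and $x_{I_B}$. With $K_j$ and $\nu$ as before, put

$$K:=\sum_Tc_T\prod_{j\in T\cap B}K_j,\qquad\kappa_B:=(1-t)\sum_{r\ge0}t^r\,\nu K^r .$$

Then $\kappa_B$ is a strictly positive mass function, and $\kappa_B\ge t\,\kappa_BK$.

If $j\in T\cap B$, the other updates in $T\cap B$ leave $X_{O_j\cup I_j}$ unchanged. Take marginals in the last inequality and keep only the terms with $j\in T$. For every value $x'$ of $X_{I_j\cap O_B}$, this gives

$$\kappa_B(y,x'|x_{I_B})\ge t\lambda_j\,\kappa_B(x'|x_{I_B})\,q_j(y|x_{I_j}).$$

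Let $\mu_t$ be the joint of Lemma 2. Multiply by $\mu_t(x_{I_B})$ and sum over the variables in $I_B\setminus I_j$. The result is $\mu_t(y|x_{I_j})\ge t\lambda_jq_j(y|x_{I_j})$, and Lemma 1(a) applies.

(b) Use the collection from the proof of Theorem 1(b). Case 3 does not occur, so $E_j$ depends only on $X_{O_j\cup I_j}$ and has probability 1 under $q_j$. A compatible joint would satisfy $\mu(E_j)\ge\lambda_j$ for all $j$.

For every configuration $x$, the set $\{j:x\in E_j\}$ is stable. Hence the vector $(\mu(E_j))_j$ lies in $\operatorname{STAB}(H)$. This polytope is closed under decreasing coordinates within $[0,1]^m$, so it would contain $\lambda$. ∎

A constant vector lies in $\operatorname{STAB}(H)$ exactly when its value is at most the reciprocal of the fractional chromatic number of $H$. For example, strength $1/2$ suffices without irrelevance on every bipartite undirected network.

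Reciprocity cannot be omitted from (b). If $\{i,j\}$ is a one-way edge, its indicator vector is outside the polytope. Yet that vector guarantees consistency, because $\underline P_i,\underline P_j$ form an A1 collection and all other assessments are vacuous.

## 6 Conflict graphs as tools for inference

The natural extension is defined by an optimisation over the joint space of all the variables. We now show that, inside Shearer's region, distant assessments have little effect on it.

In this section the template is flat, so $C_j$ is the complement of $O_j$. We write $\underline E$ for the unconditional natural extension of the Markov extension.

Let $f$ depend only on $X_A$, and let $J:=\{j:O_j\cap A\ne\emptyset\}$. Given $J\subseteq U\subseteq V$, keep only the assessments in $U$ and the variables in $A\cup\bigcup_{j\in U}(O_j\cup I_j)$. Define $\underline E_U(f)$ as the minimum expectation of $f$ over the mass functions for these variables that meet the following requirement. For each $j\in U$, the conditional of $X_{O_j}$ given all the other retained variables lies, whenever it is defined, in the corresponding credal set of $\underline P_j$.

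**Theorem 3.** *Consider a collection on finite spaces with a flat template and strengths at most $\theta\lambda$, where $\lambda\in\mathcal S(H)$ and $0<\theta<1$. Let $d$ be the distance in $H$ from $J$ to $V\setminus U$, possibly infinite. Then*

$$0\le\underline E(f)-\underline E_U(f)\le|J|\,\frac{\theta^{\,d+1}}{1-\theta}\,(\max f-\min f).$$

The key step turns a solution for $U$ into a global solution, using only heaps that start outside $U$. Put $a=\theta\lambda$ and

$$W:=\{w\in M_V:\operatorname{in}(w)\cap U=\emptyset\}.$$

The matrices $K_j$ now act on the space of all the variables. By flatness, non-adjacent ones commute.

**Lemma 5.** *Under the assumptions of Theorem 3, suppose that a joint $\mu_0$ is compatible with $\underline P^*_j$ for every $j\in U$. Then*

$$\mu:=\frac{Z_V(a)}{Z_U(a)}\sum_{w\in W}a^w\,\mu_0K_w$$

*is a joint compatible with $\underline P^*_j$ for every $j\in V$.*

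*Proof.* The total mass is 1 by Lemma 3. Fix $j$ and a gamble $h$, and write $G_j^*(h):=h-\underline P_j^*(h|X_{C_j})$.

If $j\in U$, let $W_0$ consist of the heaps in $W$ that have no letter in $N[j]$. If $j\notin U$, let $W_0$ be empty. Put $W_1:=W\setminus W_0$. We show that both parts contribute non-negatively to $\mu(G^*_j(h))$.

*The part $W_1$.* Appending $j$ to a heap $w$ can create only one new initial letter, namely $j$, and only when $w$ has no letter in $N[j]$. Thus $w\mapsto wj$ maps $W_1$ injectively into itself. The measure $\sigma:=\sum_{w\in W_1}a^w\mu_0K_w$ therefore satisfies $\sigma\ge a_j\sigma K_j$. By (1), $\sigma(G^*_j(h))\ge0$.

*The part $W_0$.* Let $w\in W_0$, and write configurations as $(y,z)\in\mathcal X_{O_j}\times\mathcal X_{C_j}$. The updates in $w$ neither read nor change $X_{O_j}$, and they do not change $X_{I_j}$. Hence

$$(K_wh)(y,z)=\sum_{z'}k(z,z')\,h(y,z')$$

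for a transition matrix $k$ that preserves $z_{I_j}$. Concavity of $\underline P_j(\cdot|z_{I_j})$ gives

$$\underline P^*_j(K_wh|z)\ge\sum_{z'}k(z,z')\,\underline P^*_j(h|z').$$

This says that $K_wG_j^*(h)\ge G_j^*(K_wh)$. Since $j\in U$, we conclude that

$$(\mu_0K_w)(G^*_j(h))\ge\mu_0(G^*_j(K_wh))\ge0.\qquad∎$$

*Proof of Theorem 3.* By convexity of the credal sets, the marginal of a compatible joint is feasible for $\underline E_U$. This proves the first inequality.

For the second, take a minimiser for $\underline E_U(f)$ and multiply it by the uniform mass function on the discarded variables. The resulting joint $\mu_0$ satisfies the hypothesis of Lemma 5. Let $\mu$ be the joint obtained from that lemma, and let $\pi$ be the probability distribution on $W$ proportional to $a^w$. If $w$ has no letter in $J$, then $K_wf=f$. Therefore

$$\underline E(f)-\underline E_U(f)\le\mu(f)-\mu_0(f)\le(\max f-\min f)\sum_{j\in J}\pi(w\text{ contains }j).\tag{4}$$

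Fix $j\in J$. For $S\ni j$, equations (2) and (3) give

$$\rho_S(a):=1-\frac{Z_S(a)}{Z_{S\setminus j}(a)}=a_j\sum_{v\in M_{S\setminus j}:\ \operatorname{in}(v)\subseteq N(j)}a^v.\tag{5}$$

By (3), the heaps in $W$ that avoid $j$ have total weight $Z_{U\setminus j}/Z_{V\setminus j}$, while $W$ has total weight $Z_U/Z_V$. Consequently

$$\pi(w\text{ contains }j)=1-\frac{1-\rho_V(a)}{1-\rho_U(a)}=\frac{\rho_V(a)-\rho_U(a)}{1-\rho_U(a)}.\tag{6}$$

Lemma 3 gives $\rho_V(t\lambda)<1$ for every $t<1$. By monotone convergence, the series (5) for $S=V$ has sum at most 1 at $\lambda$. At $a=\theta\lambda$, its terms of degree at least $r$ therefore have sum at most $\theta^r$. In particular, $\rho_U(a)\le\rho_V(a)\le\theta$.

The difference $\rho_V(a)-\rho_U(a)$ consists of the terms in which $v$ has a letter outside $U$. Start at the first occurrence of such a letter. While the current letter is not initial, move to the first occurrence of a neighbour that precedes it. This traces a path in $H$ made of distinct letters of $v$, and it ends in $N(j)$. Hence $v$ has at least $d$ letters, and the term has degree at least $d+1$.

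It follows that $\rho_V(a)-\rho_U(a)\le\theta^{d+1}$. Substituting in (6) and (4) completes the proof. ∎

**Corollary 2.** *Fix $\Delta\ge2$, a strength bound below $\lambda_c(\Delta)$, and $\epsilon>0$. Consider undirected networks of degree at most $\Delta$ that obey this bound, with a bounded number of values per variable and of linear inequalities per credal set. Let $f$ be a $[0,1]$-valued gamble of a bounded number of variables. Then $\underline E(f)$ can be approximated within $\epsilon$ by a linear programme whose numbers of unknowns and constraints are bounded independently of the size of the network.*

*Proof.* Apply Theorem 3, with $U$ the set of vertices within distance $O(\log(1/\epsilon))$ of $J$. ∎

## 7 Checking consistency above the threshold

Above the threshold, the numbers in the tables matter. One might still hope to check consistency by comparing nearby tables. The next theorem shows that the problem becomes hard at once.

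**Theorem 4.** *Fix $\Delta\ge2$ and $\lambda\in(0,1]$. Consider collections on finite spaces whose conflict graph has maximum degree at most $\Delta$ and whose strengths are all at most $\lambda$.*

*(a) If $\lambda\le\lambda_c(\Delta)$, the Markov extension is always consistent.*

*(b) If $\lambda>\lambda_c(\Delta)$, deciding whether it is consistent is coNP-hard. This holds even when the conflict graph is a tree, the variables have at most $2^\Delta$ values, and each assessment has one output, has at most $\Delta+3$ inputs, and is given by a rational table of lower probabilities.*

*Proof.* Part (a) is Corollary 1(b). For (b), we may decrease $\lambda$ and assume that it is rational. We build a weighted tree that lies just outside Shearer's region, and let the clauses of a formula switch some of its vertices on and off.

*Step 1: ratios on trees.* In a rooted tree with vertex weights $b_v\in[0,1]$, define

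$$r(v):=\frac{b_v}{\prod_{u\text{ child of }v}(1-r(u))}.$$

Suppose that $r<1$ at every vertex other than the root. Induction using (2) gives $Z_V(b)=\prod_v(1-r(v))$.

If the ratio at the root is also below 1, then $b$ is in Shearer's region, because scaling the weights down cannot increase any ratio. If the ratio at the root exceeds 1, then $Z_V(b)<0$, and $b$ is outside the region by continuity.

*Step 2: an amplifier.* Put $r_0:=0$, and $r_{h+1}:=\lambda/(1-r_h)^{\Delta-1}$ as long as $r_h<1$. This sequence increases. If it stayed below 1, its limit $r$ would satisfy $r(1-r)^{\Delta-1}=\lambda$. That is impossible, since the maximum of the left side on $[0,1]$ is $\lambda_c(\Delta)$.

Let $h$ be the first index with $r_h\ge1$. Take the complete $(\Delta-1)$-ary tree with $h$ levels and all weights equal to $\lambda$, and multiply the weight of its root by $(1-\lambda)/r_h$. Call the result $R$. It has rational weights at most $\lambda$, all its ratios are below 1, and its root has ratio $1-\lambda$. It depends only on $\Delta$ and $\lambda$.

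*Step 3: a nearly critical tree.* Let $\Phi$ be a 3-CNF formula with $k\ge3$ clauses. Take a path $c_1,\dots,c_k$ rooted at $c_k$, and put

$$\alpha_1=\tfrac12,\qquad\alpha_i=\tfrac14\quad(1<i<k),\qquad\alpha_k=\tfrac12+\tfrac1{2k}.$$

Give each $c_i$ the weight $\lambda\alpha_i$, and attach a copy of $R$ to it as a child subtree. There is one exception. If $\Delta=2$ and $1<i<k$, attach nothing and use the weight $1/4$, which is below $\lambda$.

The resulting tree has degree at most $\Delta$ and weights at most $\lambda$. With $r(c_0):=0$, its ratios along the path satisfy

$$r(c_i)=\frac{\alpha_i}{1-r(c_{i-1})}.$$

Thus $r(c_i)=1/2$ for $1\le i<k$, and $r(c_k)=1+1/k$. The weights are outside Shearer's region.

Now switch off one or more of the $c_i$, by setting their weights to zero. The ratios at $c_1,\dots,c_{k-1}$ remain at most $1/2$. Let $c_i$ be the last vertex switched off. If $i=k$, the root has ratio zero. Otherwise, induction gives $r(c_{i+s})=s/(2s+2)$ for $0\le s<k-i$. Since $k-1-i\le k-2$, we get

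$$1-r(c_{k-1})\ge\frac12+\frac1{2k-2}>\alpha_k .$$

In both cases $r(c_k)<1$, so the new weights are inside Shearer's region.

*Step 4: the collection.* On this tree, take the undirected network constructed in the proof of Theorem 1(b), with the weights as parameters. Only Case 2 occurs, so each variable has at most $2^\Delta$ values.

Add the Boolean variables $Y$ of $\Phi$, with no assessments of their own. Add the variables of the $i$th clause to the inputs of $c_i$. Leave the assessment at $c_i$ unchanged when that clause is true, and make it vacuous when the clause is false. This takes polynomial time and does not change the conflict graph. In the Markov extension, every assessment is conditional on all of $Y$.

Suppose that $y$ satisfies $\Phi$. On the slice $\{Y=y\}$ no vertex is switched off, so the network on that slice has no compatible joint. Lemma 1(b) provides gambles whose total gain is negative throughout the slice. Extend them by zero outside it. Their support is contained in the slice, so the Markov extension incurs partial loss and is inconsistent.

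Suppose instead that $\Phi$ is unsatisfiable. On every slice some $c_i$ is switched off. For each $t\in(0,1)$, the proof of Theorem 1(a) gives a strictly positive joint on each slice. Combine these with a uniform mass function for $Y$, and let $t\uparrow1$ as in the proof of Lemma 1(a). The limit is a coherent linear collection that dominates the Markov extension.

The Markov extension is therefore consistent if and only if $\Phi$ is unsatisfiable. ∎

Step 3 also rules out local tests without any complexity assumption. With all its vertices switched on, the network is inconsistent. However, making any one $c_i$ vacuous restores consistency, and $k$ is arbitrary. Checking all the neighbourhoods of a fixed radius therefore cannot decide consistency above the threshold.

## 8 Discussion

Coherence graphs locate the places where assessments may contradict each other. We have shown that one number per assessment is enough to decide when such contradictions can be excluded, and we have found the exact condition for plain templates under irrelevance and for reciprocal templates without it. Under irrelevance, a single threshold governs guaranteed consistency, marks the onset of hardness, and bounds a region in which unconditional inference in undirected networks is local. Examples 1 and 2 show that natural extension and epistemic irrelevance are both essential to these results.

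The thresholds are worst cases over all finite spaces, in the spirit of using as little numerical information as possible. For small spaces they can be conservative. If every $\mathcal X_{O_j}$ has at most $s$ elements, the uniform joint already shows that strength $1/s$ suffices on any graph. For undirected networks of degree $\Delta$, our counterexamples need only $2^\Delta$ values per variable.

Unlike the results of [15], Theorem 1 does not extend to arbitrary spaces. Let $X_1$ and $X_2$ take values in $\mathbb N$, and let $Q$ be a linear prevision that vanishes on finite sets. Give each variable the marginal $\lambda Q+(1-\lambda)\inf$. The conflict graph has no edges. Yet irrelevance gives lower probability $\lambda$ to each of the disjoint events $\{X_1>X_2\}$ and $\{X_2>X_1\}$, which is a sure loss when $\lambda>1/2$. This is the known obstruction to independent products on infinite spaces [16].

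Several questions remain open. We have not determined the exact region for templates that are not plain, nor the region without irrelevance when there are one-way edges. On one-way cycles, Definition 5 is a strong judgement, and weaker Markov conditions may lead to larger regions. Finally, Theorem 3 concerns unconditional queries. It would be useful to know whether the same decay holds uniformly when one conditions on a large body of evidence.
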